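# Horizon-Free Off-Policy Evaluation without Propensities for Mixtures of Known Logging Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the value of a deterministic policy from $N$ logged episodes that carry no propensities. Returns lie in $[0,1]$. The environment need not be Markov, and we use no model of rewards or values. We assume that each episode is played by an unrecorded member of a known set of $M$ policies, and that the importance weight of the target is at most a known $W$. If the mixture over these policies is fixed, our estimator has error $O\big(\sqrt{(W^2\log M+W\log(1/\delta))/N}\big)$ with probability $1-\delta$, whatever the horizon. For $W\ge4$ and $M\ge N^4$ this is minimax optimal, while reweighting the returns cannot beat order $N^{-1/4}$. If the mixture adapts arbitrarily to earlier episodes, a second estimator has error $\log(M/\delta)\,N^{-1/2+o(1)}$ for fixed $W$, again whatever the horizon. Neither estimator is computationally efficient.

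## 1 Introduction

Off-policy evaluation usually starts from logged action probabilities. Karampatziakis, Langford and Mineiro [1] improve on importance weighting in contextual bandits by imposing the condition $\mathbb E[w]=1$. Their estimator does two things. It replaces the logging policy $h$ by a fitted combination $(1-\beta^*)h+\beta^*\pi$ with the target $\pi$, and it assigns a constant reward $\rho$ to any mass left over. So it already overrides the logged probabilities in one direction, and it imputes what is missing.

Can these two steps replace the logged probabilities altogether? Can they do so in long episodes, where even the distribution of contexts under the target is unobserved? And what if the logger learns from its own data?

We answer these questions when the logger draws its policy from a known dictionary of size $M$, the target is deterministic, and the importance weight of a whole episode is at most $W$. The constant $\rho$ becomes a function of the history, and moment conditions determine it.

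The main results are as follows.

- **A fixed mixture (Theorem 1).** We give an estimator in $[0,1]$ and a finite-sample confidence interval of radius $11\sqrt{(4W^2\log M+W\log(8/\delta))/N}$. The horizon and the numbers of actions and observations do not appear.
- **An adaptive mixture (Theorem 2).** For fixed $W$, the rate $N^{-1/2+o(1)}$ holds uniformly in the horizon even if the logger changes after every episode and never converges. The weight bound must hold in each episode.
- **Lower bounds (Theorem 3).** For $W\ge4$ and $M\ge N^4$, the first radius is optimal up to a constant. Estimators that only reweight returns, including that of [1] with fitted propensities, have error at least of order $N^{-1/4}$.

A logger that randomizes heavily at every step can make $W$ exponential in the horizon. Without structure on the environment, some dependence on $W$ is unavoidable even with known propensities. Our results show that the horizon costs nothing further.

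## 2 Related Work

Langford, Strehl and Wortman [2] evaluate bandit policies without propensities when the logger ignores the context. Strehl et al. [3] allow context-dependent, non-adaptive loggers and estimate propensities by regression. Their error bound is proportional to the root mean squared error of that regression. They ask what natural restriction would permit adaptive loggers, and they suggest reinforcement learning as an application. Estimated propensities in that setting are studied in [4]. Some restriction on the logger or the rewards is necessary [5].

Sequential doubly robust estimators [6, 7, 8] combine weights with value functions. Their usual root-$N$ guarantees require a known or low-dimensional logger, or a small product of propensity and value errors. Kato, Yasui and McAlinn [9] allow unknown adaptive propensities in bandits, provided the logger converges and such a product condition holds. Other work on adaptive logs uses known propensities [10, 11]. In our model the value function cannot be estimated uniformly, and $M$ may be far larger than $N$.

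The closest idea is universal adaptability [12]. In a one-step problem, an imputation whose residuals pass tests built from a propensity class can replace weighting by that class. Tests of weighted Bellman residuals are used in [13], together with a class of value functions. We know of no earlier multi-step result that reaches our rates with no value class, logarithmic dependence on $M$, and no dependence on the horizon.

Several of our tools are borrowed. Theorem 1 combines defensive forecasting [14], geometric resampling [15], random truncation of a series, and the betting form of dual likelihood [16, 17]. Theorem 2 uses Hedge [18], decompositions into a small part and a pseudorandom part [19], refinement on fresh batches [20], and an exponential rule from online allocation [21]. Theorem 3 uses the standard sparse-mixture method, as in [22].

## 3 Notation and Warm-up

An episode has $H$ steps. The target $\pi$ is deterministic and may depend on the whole history. Running it produces a trajectory $z=(o_1,\dots,o_H,r)$ with observations $o_l$ and return $r\in[0,1]$. The law $P$ of $z$ is arbitrary and unknown. We write $\langle\cdot\rangle$ for the expectation over a fresh $z\sim P$, with the data held fixed. Our goal is $V=\langle r\rangle$.

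A *predictable process* is a sequence $\psi_1,\dots,\psi_{H+1}$ in which $\psi_l$ is a function of $o_{1:l-1}$. Set
$$\Delta\psi_l=\psi_{l+1}-\psi_l,\qquad \mathrm{tv}(\psi)=\sum_{l\le H}|\Delta\psi_l|,\qquad \|\psi\|=\max_l|\psi_l| .$$
These are functions of $z$.

The dictionary consists of $M\ge2$ known policies, which may be randomized. Each acts on the logged history only, so there is no hidden confounding. Let $g^j_l$ be the probability that policy $j$ agrees with $\pi$ at steps $1,\dots,l-1$ along $z$. This is a known, predictable, nonincreasing process with $g^j_1=1$. Let $\mathcal G$ be the convex hull of $g^1,\dots,g^M$.

Before episode $n$ the logger chooses a distribution over the dictionary and draws a policy from it. Neither choice is recorded. Let $T_n\in\{1,\dots,H+1\}$ be the first step at which it departs from $\pi$, where $H+1$ means that it never does. We use only $T_n$ and $o_{1:T_n}$, or all of $z_n$ if the episode has no departure.

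Formally, let $\mathcal F_{n-1}$ contain the earlier episodes and the logger's state. The trajectory $z_n\sim P$ is independent of $\mathcal F_{n-1}$, and
$$\Pr(T_n\ge l\mid z_n,\mathcal F_{n-1})=g^{(n)}_l(z_n)$$
for some $\mathcal F_{n-1}$-measurable $g^{(n)}\in\mathcal G$. We assume throughout that, for a known $W\ge1$ and every $n$,
$$g^{(n)}_{H+1}\ge 1/W\qquad P\text{-almost surely}.\tag{1}$$
Thus $W$ plays the role of $w_{\max}$ in [1]. The logger is *fixed* if every $g^{(n)}$ equals the same nonrandom $g$.

An *imputation* is a sequence of bounded functions $v_l(o_{1:l})$, $l\le H$, completed by $v_{H+1}=r$. Then $v_T$ is the true return if the logger never departed, and a guess otherwise. For a predictable $\psi$ with $\psi_1=0$, define an observable statistic and a population residual:
$$S(\psi,v)=\sum_{l<T}\psi_{l+1}\Delta v_l,\qquad B_v(\psi)=\Big\langle\sum_{l\le H}\Delta\psi_l\,(r-v_l)\Big\rangle .$$

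**Lemma 1.** *For an episode logged with $g$,*
$$S(\psi,v)=\sum_{l<T}\Delta\psi_l\,(v_T-v_l),\qquad \mathbb E\,S(\psi,v)=B_v(g\psi),\qquad V-\mathbb E\,v_T=B_v(1-g).$$

*Proof.* The first identity is summation by parts. Averaging over $T$ gives $\mathbb E S=\langle\sum_{l\le H}g_{l+1}\psi_{l+1}\Delta v_l\rangle$, and summation by parts gives the second. The third follows from $\Pr(T=l\mid z)=g_l-g_{l+1}$ for $l\le H$. ∎

### 3.1 Pedagogical Example

Take $H=1$, and write $g$ for the probability of following $\pi$. Filling in the missing rewards with $v_1$ leaves the bias
$$\langle(1-g)(r-v_1)\rangle=\sum_{k\ge1}\big\langle g\,(1-g)^k\,(r-v_1)\big\rangle .$$
The leading factor $g$ restricts attention to records whose reward was seen. The factor $(1-g)^k$ is unknown, but it is an average of the known products $\prod_{i\le k}(1-g^{j_i})$. It therefore suffices to make the observed residuals uncorrelated with all of these products.

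Only about $W$ terms matter. There are then $M^{O(W)}$ candidate weights, and the relevant ones have variance $O(W)$. This suggests an error of $\sqrt{W\cdot W\log M/N}$.

When $H>1$, the logger may follow $\pi$ at step $l$ and depart later, so $r-v_l$ is not observed. Lemma 1 lets us use $v_T-v_l$ in its place. The imputations at different steps must then correct one another without their errors accumulating.

## 4 Off-Policy Estimation and Confidence Interval

### 4.1 A Fixed Logger

Put
$$q=\frac1{2W},\qquad \Lambda_1=4W\log M+\log\frac8\delta,\qquad \eta=\sqrt{\frac{\Lambda_1}{24WN}} .$$
A *test* consists of a sign $\sigma$, a length $L\ge0$ and labels $j_1,\dots,j_L$. Under the prior $\mu$ these are independent, the sign and labels are uniform, and $\mu(L\ge k)=(1-q)^k$. A test defines the nondecreasing processes
$$\tilde\psi=\sum_{k=1}^{L}(1-q)^{-k}\prod_{i\le k}(1-g^{j_i}),\qquad \psi=\min\Big\{\tilde\psi,\frac1{2\eta}\Big\}.$$

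We go through the log in order. Writing $S_i$ for the statistic of episode $i$, each test has the dual likelihood
$$\mathcal L_n=\prod_{i\le n}\big(1+\sigma\eta\,S_i(\psi,v^{(i)})\big).$$
The imputations and the estimator are
$$v^{(n)}_l=\mathbf 1\big\{\mathbb E_\mu[\mathcal L_{n-1}\,\sigma\,\psi_{l+1}]>0\big\},\qquad \hat V=\frac1N\sum_{n}v^{(n)}_{T_n}(z_n).\tag{2}$$

**Theorem 1.** *Suppose the logger is fixed and satisfies (1). For every $H$, $P$ and $N$, the estimator (2) lies in $[0,1]$, and with probability at least $1-\delta$,*
$$|\hat V-V|\le 11\sqrt{\frac{4W^2\log M+W\log(8/\delta)}{N}} .$$

The proof is in Appendix A. The horizon disappears because (2) makes every step's contribution to $\mathbb E_\mu\mathcal L_n$ nonpositive. The imputations need not resemble the value function, and they take only the values $0$ and $1$.

### 4.2 An Adaptive Logger

The argument for Theorem 1 needs one weight process to be correct in all episodes. An adaptive logger can instead correlate its choice with the current imputation. We therefore construct a single imputation that is nearly unbiased under every member of the dictionary.

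**Theorem 2.** *There is a universal constant $c$ with the following property. For $N\ge3$ and any integer $R\ge1$, there is an estimator in $[0,1]$ such that, for every $H$, every $P$ and every adaptive logger satisfying (1), with probability at least $1-\delta$,*
$$|\hat V-V|\le(2W\log N)^{cR}\Big(\frac{\log(M/\delta)}{\sqrt N}\Big)^{R/(R+6)} .\tag{3}$$
*For a suitable $R$ and another universal constant $c'$, the error is at most*
$$\frac{\log(M/\delta)}{\sqrt N}\exp\Big(c'\sqrt{\log N\cdot\log(2W\log N)}\Big).\tag{4}$$

The proof is in Appendix B. It proceeds in $R$ rounds. Each round fits rough weights from the stepwise form of $\mathbb E[w]=1$, measures the residuals $B_v$, and corrects $v$ on fresh episodes.

Two features make this work. First, the weights are accurate in the maximum norm along a trajectory, though possibly not in variation, so we track the two kinds of error separately. Second, once the error has size $p$, each correction can be confined to mass about $p$. Fewer corrections are then needed, and each can use a larger batch and better weights.

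### 4.3 Intervals and Offline Learning

The radii in both theorems depend only on known quantities, so each gives a confidence interval around $\hat V$.

Let $\Pi$ be a finite class of deterministic policies that all satisfy (1). Apply either theorem to each policy at level $\delta/|\Pi|$ and choose the largest estimate. With probability $1-\delta$ the regret is at most twice the radius. For a fixed logger this is
$$O\Big(\sqrt{\big(W^2\log M+W\log(|\Pi|/\delta)\big)/N}\Big).$$

## 5 Lower Bounds

Call an estimator a *reweighting* if it equals $q_0+\sum_nq_nr_n$, where $r_n$ is the logged return and the coefficients depend only on observations and actions. For $H=1$ this includes inverse propensity scoring, its self-normalized version and the estimator of [1], with propensities fitted from contexts and actions in any way.

**Theorem 3.** *Let $W\ge4$, $N\ge16$, $M\ge N^4$ and $\delta\le1/8$. For every $H$ there are a target and a dictionary of at most $M$ policies for which the following hold, with a universal $c>0$, among instances with a fixed logger satisfying (1).*

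*(a) Every estimator has, on some instance and with probability at least $\delta$, error at least*
$$c\min\Big\{1,\sqrt{\big(W^2\log M+W\log(1/\delta)\big)/N}\Big\}.$$

*(b) Every reweighting has, on some instance, root mean squared error at least $c\min\{1,(W^2\log M/N)^{1/4}\}$.*

The proof is in Appendix C. The hard instances have a single decision. In this range of parameters, then, long episodes from a fixed logger are no harder to evaluate than contextual bandits.

## 6 Conclusions

For deterministic targets with bounded weights, a dictionary of possible logging policies can replace logged propensities at any horizon. For a fixed mixture over a large dictionary, the price is an additional $\Theta(W^2\log M/\varepsilon^2)$ episodes at accuracy $\varepsilon$. For adaptive mixtures we obtain the optimal exponent of $N$, but our bound does not match the lower bound in $W$, in $\log M$, or in the subpolynomial factor. Efficient algorithms and unknown $W$ also remain open.

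## A Proof of Theorem 1

Write $g=\sum_j\lambda_jg^j$. Let $Q$ be the distribution of a test with a fixed sign, the same law of $L$ as under $\mu$, and labels drawn independently from $\lambda$. Since $\mathbb EL\le2W$,
$$\mathrm{KL}(Q\|\mu)\le\log2+2W\log M .$$

**Lemma 2.** *For an imputation with values in $[0,1]$, we have $|S(\psi,v)|\le1/(2\eta)$ and*
$$\mathbb E_Q\mathbb E\,S(\psi,v)^2\le8W,\qquad \big|\mathbb E_Q\mathbb E\,S(\psi,v)-(V-\mathbb Ev_T)\big|\le8\eta W .$$

*Proof.* Since $\psi$ is nondecreasing, Lemma 1 gives $|S|\le\psi_T\le1/(2\eta)$.

At each step, $\mathbb E_Q\tilde\psi=\sum_{k\ge1}(1-g)^k=1/g-1$. To bound the second moment, expand the square and bound the shorter product in each term by one. As $g\ge2q$,
$$\mathbb E_Q\tilde\psi^2\le2\sum_{1\le k\le k'}(1-q)^{-k}(1-g)^{k'}=\frac{2(1-g)}{g(g-q)}\le\frac4{g^2}.$$
The second claim now follows from
$$\mathbb E[g_T^{-2}\mid z]=\sum_{l\le H}\frac{g_l-g_{l+1}}{g_l^2}+\frac1{g_{H+1}}\le\sum_{l\le H}\Big(\frac1{g_{l+1}}-\frac1{g_l}\Big)+\frac1{g_{H+1}}\le2W .$$

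For the last claim put $b=\mathbb E_Q(\tilde\psi-\psi)$. This process is nondecreasing and starts at zero. The inequality $(x-t)_+\le x^2/(4t)$ gives $b\le2\eta/g^2$. By Lemma 1, the difference to be bounded is $|B_v(gb)|\le\langle\mathrm{tv}(gb)\rangle$.

A nonnegative process that starts at zero has variation at most twice its total increase. Omitting zero terms,
$$\mathrm{tv}(gb)\le2\sum_lg_{l+1}\Delta b_l\le2\sqrt{2\eta}\sum_l\frac{\Delta b_l}{\sqrt{b_{l+1}}}\le4\sqrt{2\eta\,b_{H+1}}\le8\eta W.\qquad∎$$

*Proof of Theorem 1.* Let $u_n=\sigma\eta S_n(\psi,v^{(n)})$, so that $|u_n|\le1/2$. With $\Psi=\mathbb E_\mu[\mathcal L_{n-1}\sigma\psi]$,
$$\mathbb E_\mu\mathcal L_n-\mathbb E_\mu\mathcal L_{n-1}=\eta\sum_{l<T_n}\Psi_{l+1}\big(v^{(n)}_{l+1}-v^{(n)}_l\big).$$
Every term is nonpositive by (2). Hence $\mathbb E_\mu\mathcal L_N\le1$.

Write $\mathbb E_{n-1}$ for expectation given $\mathcal F_{n-1}$. For each test,
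$$Z=\prod_{n\le N}\frac{(1+u_n)^{-1}}{\mathbb E_{n-1}(1+u_n)^{-1}}$$
has mean one. So $\mathbb E_\mu Z\le2/\delta$ with probability at least $1-\delta/2$. On this event, Cauchy–Schwarz gives $\mathbb E_\mu\sqrt{\mathcal L_NZ}\le\sqrt{2/\delta}$.

Since $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$, we have $\log(\mathcal L_NZ)\ge\sum_n\mathbb E_{n-1}(u_n-2u_n^2)$. The change of measure inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|\mu)+\log\mathbb E_\mu e^f$ gives, for either sign,
$$\mathbb E_Q\sum_n\mathbb E_{n-1}(u_n-2u_n^2)\le2\,\mathrm{KL}(Q\|\mu)+\log(2/\delta)\le\Lambda_1 .$$
By Lemma 2,
$$\Big|V-\frac1N\sum_n\mathbb E_{n-1}v^{(n)}_{T_n}\Big|\le24\eta W+\frac{\Lambda_1}{\eta N}\le10\sqrt{\frac{W\Lambda_1}N}.$$
Finally, Azuma–Hoeffding shows that $\hat V$ is within $\sqrt{\log(4/\delta)/(2N)}\le\sqrt{W\Lambda_1/N}$ of this average, with probability at least $1-\delta/2$. ∎

## B Proof of Theorem 2

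**Parameters.** Split the log into $2R+1$ consecutive blocks of $N_0=\lfloor N/(2R+1)\rfloor$ episodes. For a large universal $c_0$, set
$$K=\lceil W\log N\rceil,\qquad \Lambda=c_0RK\log\frac{MN}\delta,\qquad \theta=\Big(\frac{4\Lambda}{\sqrt{N_0}}\Big)^{1/(R+6)},\qquad \epsilon=\theta^R .$$
We may assume that $N_0\ge1$ and $\theta<1$, since otherwise (3) exceeds one for large $c$. Note that $\theta^6\epsilon\ge N^{-1/2}$.

The symbol $\lesssim$ hides a factor $(2K)^{O(1)}$ whose exponent is universal. Call $D(z)$ *$p$-small* if $0\le D\le1$ and $\langle D\rangle\le p$. A nonnegative function that is $\lesssim1$ and has mean $\lesssim p$ becomes $p$-small after division by a hidden factor.

**Tests.** A *monomial* of degree $k$ is a product of at most $k$ factors of the form $g^j$ or $1-g^j$. It takes values in $[0,1]$ and has variation at most 2. Let $\mathcal A_k$ consist of those with at least one factor $1-g^j$, and let $\mathcal K_k$ be the convex hull of $\pm\mathcal A_k$. Every $\psi\in\mathcal K_k$ has $\psi_1=0$, so $\|\psi\|\le\mathrm{tv}(\psi)$.

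For $g'\in\mathcal G$ put $\phi(g')=\sum_{i=0}^{K-1}(1-g')^i$. This process is nondecreasing, starts at 1 and is at most $K$. It equals $K$ times a mixture of nondecreasing monomials of degree $K-1$.

**Concentration.** Take $m$ consecutive episodes, and let $g$ be the average of their $g^{(n)}$. Consider a statistic that is bounded by one in absolute value and determined before these episodes. By Azuma–Hoeffding, its average is within
$$\epsilon_m=\sqrt{2\Lambda/m}$$
of its mean under $g$, except with conditional probability $2e^{-\Lambda}$.

We apply Azuma–Hoeffding $O(N)$ times, to families of at most $(2M+1)^{O(RK)}$ statistics. For large $c_0$, each family has at most $e^\Lambda$ members, each application fails with probability at most $1/N$, and all failures together have probability at most $\delta$. The lemmas below hold outside these failures.

**Lemma 3 (fitting weights).** *From $m$ consecutive episodes with average $g$, one can choose $\phi=\phi(\hat g)$ with $\hat g\in\mathcal G$ such that the following holds. Let $x=g\phi-1$ and $X=\|x\|/K$. Then $X\le1$ and $\mathrm{tv}(x)\le2K$, and for all $t>0$ and $0\le D\le1$,*
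$$\langle XD\rangle\le t\langle D\rangle+180\,\epsilon_m/t^2 .\tag{5}$$

*Proof.* For $g',g''\in\mathcal G$ define
$$x=g''\phi(g')-1,\qquad s=Kg''+K-\phi(g'),\qquad f_l=s_l(x_l+x_{l+1}).$$
Each $f_l$ is a function of $o_{1:l}$. The process $f$ is a linear combination, with absolute coefficients summing to at most $12K^2$, of products $\alpha_l\alpha'_{l+1}$ of monomials of degree $2K$.

Consider the bilinear statistic
$$Y(\phi,f)=\sum_{l\le H}f_l\big(\phi_{l+1}\mathbf 1\{T>l\}-\phi_l\mathbf 1\{T\ge l\}\big).$$
Its mean under $g$ is $\langle\sum_lf_l\,\Delta(g\phi)_l\rangle$. If $\phi$ is a nondecreasing monomial and $|f|\le1$, then $|Y|\le2$. So its sample average is within $24K^3\epsilon_m$ of its mean, for all candidates $\phi$ and all the above $f$ at once.

For $\phi=\phi(g)$, the process $g\phi=1-(1-g)^K$ has variation at most $1/N$ by (1). All its sample averages are therefore at most $36K^3\epsilon_m$ in absolute value. Choose any $\hat g$ with this property. All its means are then at most $60K^3\epsilon_m$.

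Now take $(g',g'')=(\hat g,g)$. We have $x_1=0$, $0\le s\le2K$ and $|\Delta x_l|\le s_l-s_{l+1}$, which gives $\mathrm{tv}(x)\le2K$. Summation by parts yields
$$\sum_lf_l\Delta x_l=\sum_ls_l(x_{l+1}^2-x_l^2)\ge\sum_l(s_l-s_{l+1})\,x_{l+1}^2\ge\tfrac13\|x\|^3 .$$
The last step uses $|x_{l+1}|^3-|x_l|^3\le3x_{l+1}^2|\Delta x_l|$. Thus $\langle X^3\rangle\le180\epsilon_m$, and (5) follows from $XD\le tD+X^3/t^2$. ∎

**Lemma 4 (building a correction).** *Let $k\le1+RK$ and $\epsilon\le p\le1$. Suppose a known linear functional $b$ satisfies*
$$|b(\psi)|\le\epsilon+\langle D\,\mathrm{tv}(\psi)\rangle\qquad\text{for all }\psi\in\mathcal K_k,$$
*for some unknown $p$-small $D$. From a fresh block one can construct functions $d_l(o_{1:l})$ with $|d_l|\le W$ such that, for some $\theta^2p$-small $\tilde D$,*
$$\Big|b(\psi)-\Big\langle\sum_l\Delta\psi_l\,d_l\Big\rangle\Big|\lesssim\epsilon+\langle\tilde D\,\mathrm{tv}(\psi)\rangle\qquad\text{for all }\psi\in\mathcal K_k .$$

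*Proof.* Put $m=\lceil2\Lambda/(\theta^6p)^2\rceil$ and $J=\lfloor N_0/(2m)\rfloor$. The choice of $\theta$ gives
$$\epsilon_m\le\theta^6p,\qquad J\ge\Lambda p^2/\epsilon^2 .$$
We run Hedge for $J$ iterations with experts $\pm\mathcal A_k$. With at most $e^\Lambda$ experts and payoffs in $[-Y,Y]$, its average regret is at most $Y\sqrt{2\Lambda/J}$. Each iteration uses $2m$ new episodes. Let $\bar\psi\in\mathcal K_k$ be Hedge's current mixture.

*Step 1: respond to $\bar\psi$.* For $\beta\in[0,1/\epsilon]$ define
$$\Gamma_l=\sum_{i\le l}|\Delta\bar\psi_i|,\qquad A_l=\min\{1,pe^{\beta\Gamma_l}\},\qquad e_l=\operatorname{sign}(\Delta\bar\psi_l)\,A_l .$$
These are functions of $o_{1:l}$. Let $F(\beta)=\langle A_H\rangle$ and $p'=p+p\log(1/p)$. Then $p'\le1$ and $p'\lesssim p$.

Let $\hat F(\beta)$ be the average of $A_H\mathbf 1\{T=H+1\}$ over the first $m$ episodes. Its mean lies between $F/W$ and $F$. Both $F$ and $\hat F$ are continuous and nondecreasing. Choose the largest $\beta$ with $\hat F(\beta)\le2p'$, which is positive.

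Apply concentration at the largest point where $F\le p'$, and at a point where $F=4Wp'$ if one exists. The chosen $\beta$ is at least the first point and less than the second. Hence
$$F(\beta)\le4Wp'\lesssim p,\qquad\text{and either }F(\beta)\ge p'\text{ or }\beta=1/\epsilon .\tag{6}$$

Put $\gamma=\log(1/p)/\beta$. On every trajectory,
$$G:=\sum_l\Delta\bar\psi_l\,e_l\ge\int_0^{\Gamma_H}\min\{1,pe^{\beta t}\}\,dt=\frac{A_H-p}\beta+(\Gamma_H-\gamma)_+ .$$
Also $D\,\Gamma_H\le D\gamma+(\Gamma_H-\gamma)_+$. Taking means and using (6),
$$\langle G\rangle-\langle D\,\mathrm{tv}(\bar\psi)\rangle\ge\frac{F(\beta)-p'}\beta\ge-\epsilon .$$
It follows that $G\ge0$ and $b(\bar\psi)\le\langle G\rangle+2\epsilon$.

*Step 2: measure the response.* Apply Lemma 3 to the other $m$ episodes. For a function $f(z)$, let $\hat Pf$ be their average of $\phi_{H+1}f\,\mathbf 1\{T=H+1\}$.

Condition on everything before these episodes. Because $1\le\phi\le K$ and (1) holds, the expected measure $\mathbb E\hat P$ has a density $\omega$ with respect to $P$, with $1/W\le\omega\le K$.

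Fix $f$ with $|f|\le A_H$. Concentration over monomials, followed by (5) with $t=\theta^2$, gives
$$|\hat Pf-\langle f\rangle|\le K\epsilon_m+K\langle XA_H\rangle\lesssim\theta^2p .$$
The failure events add $\lesssim1/N\le\theta^2p$ to the expectation of the left side. Taking $f=\operatorname{sign}(\omega-1)A_H$, we obtain
$$\langle|\omega-1|A_H\rangle\lesssim\theta^2p .\tag{7}$$

*Step 3: update Hedge.* Give expert $\psi$ the payoff $y(\psi)$ below, whose conditional mean is $\bar y(\psi)$:
$$y(\psi)=b(\psi)-W\hat P\sum_l\Delta\psi_le_l,\qquad \bar y(\psi)=b(\psi)-W\Big\langle\omega\sum_l\Delta\psi_le_l\Big\rangle .$$
Since $W\omega\ge1$, Step 1 gives $\bar y(\bar\psi)\le2\epsilon$.

On $\mathcal K_k$ we have $|y(\psi)|\le3p+2W\hat PA_H$. This is always $\lesssim1$. Outside a failure event it is at most a known $Y\lesssim p$, by (6) and concentration.

Clip the payoffs to $[-Y,Y]$. This changes nothing outside the failure event, and it moves conditional means by $\lesssim1/N$. Now combine Hedge's guarantee with Azuma–Hoeffding over the $J$ iterations, applied to the clipped payoff of each expert and of $\bar\psi$. For every expert, and so by linearity for every $\psi\in\mathcal K_k$,
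$$\frac1J\sum_{i\le J}\bar y^{\,i}(\psi)\lesssim\epsilon+p\sqrt{\Lambda/J}\lesssim\epsilon .$$
The same bound holds for $-\psi$. Set
$$d=\frac WJ\sum_ie^i,\qquad \tilde D=\frac WJ\sum_i|\omega^i-1|A^i_H .$$
Replacing every $\omega^i$ by 1 changes the average of the $\bar y^{\,i}(\psi)$ by at most $\langle\tilde D\,\mathrm{tv}(\psi)\rangle$. By (7), $\tilde D$ is $\theta^2p$-small after rescaling. ∎

Call an imputation $v$ *$(k,u,p)$-good*, for $u\ge1$, if $|v_l|\le u$ for all $l$ and there are a $\theta p$-small $D$ and a $p$-small $D'$ with
$$|B_v(\psi)|\le u\big(\epsilon+\langle D\,\mathrm{tv}(\psi)+D'\|\psi\|\rangle\big)\qquad\text{for all }\psi\in\mathcal K_k .\tag{8}$$

**Lemma 5 (one round).** *Let $\epsilon\le p\le1$ and $k+K\le1+RK$. From a $(k+K,u,p)$-good imputation and two fresh blocks, one can construct a $(k,(2K)^{c_1}u,\theta p)$-good imputation, where $c_1$ is universal.*

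*Proof.* Apply Lemma 3 to the first block, and let $b(\psi)$ be that block's average of $S(\phi\psi,v)$. Take $\psi\in\mathcal K_k$. Then $\phi\psi\in K\mathcal K_{k+K}$, and $|S(\alpha,v)|\le4u$ for $\alpha\in\mathcal A_{k+K}$. By Lemma 1 and concentration,
$$|b(\psi)-B_v(\psi)-B_v(x\psi)|\le4Ku\,\epsilon_{N_0},$$
where $\epsilon_{N_0}\le\theta^6\epsilon\le\theta^6p$.

Next, $x\psi\in2K\mathcal K_{k+K}$, and
$$\mathrm{tv}(x\psi)\le KX\,\mathrm{tv}(\psi)+2K\|\psi\|,\qquad \|x\psi\|\le KX\|\psi\| .$$
Applying (8) to $x\psi/(2K)$ gives
$$|b(\psi)-B_v(\psi)|\lesssim u\big(\epsilon+\langle DX\,\mathrm{tv}(\psi)+(D+D'X)\|\psi\|\rangle\big).\tag{9}$$
By (5) with $t=\theta$,
$$\langle DX\rangle\lesssim\theta^2p,\qquad\langle D+D'X\rangle\lesssim\theta p .\tag{10}$$

Together, (8) and (9) show that $|b(\psi)|\le u'\big(\epsilon+\langle\tfrac12(D+D')\,\mathrm{tv}(\psi)\rangle\big)$ for a known $u'\lesssim u$. Apply Lemma 4 to $b/u'$ on the second block, and put $v'_l=v_l+u'd_l$ for $l\le H$. Then $|v'_l|\lesssim u$, and
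$$B_{v'}(\psi)=\big[B_v(\psi)-b(\psi)\big]+\Big[b(\psi)-u'\Big\langle\sum_l\Delta\psi_ld_l\Big\rangle\Big].$$
Bound the first bracket by (9) and the second by Lemma 4. By (10), the coefficient of $\mathrm{tv}(\psi)$ has mean $\lesssim\theta^2p$, and that of $\|\psi\|$ has mean $\lesssim\theta p$. Rescaling gives (8) with the claimed parameters. ∎

*Proof of Theorem 2.* The zero imputation has $B_v(\psi)=\langle\psi_{H+1}r\rangle$. It is therefore $(1+RK,1,1)$-good, with $D=0$ and $D'=1$. After $R$ applications of Lemma 5 we have a $(1,u,\epsilon)$-good imputation $v$, where $u=(2K)^{c_1R}$.

Let $\hat V$ be the average of $v_T$ over the last block, clipped to $[0,1]$. If $g$ is that block's average, then $1-g\in\mathcal K_1$. By Lemma 1, concentration and (8),
$$|\hat V-V|\le u\,\epsilon_{N_0}+|B_v(1-g)|\le4u\epsilon .$$
Since $\Lambda/\sqrt{N_0}=O(R^{3/2}K^2)\log(M/\delta)/\sqrt N$, this proves (3).

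The right side of (3) is at most $2(2W\log N)^{cR}\log(M/\delta)\,N^{-1/2+3/R}$. If $2W\log N\le N$, choosing $R=\lceil\sqrt{\log N/\log(2W\log N)}\rceil$ gives (4). Otherwise (4) exceeds one. ∎

## C Proof of Theorem 3

We take $H=1$. For larger $H$, append steps that have a single action. Departures earn zero.

**Construction.** Put
$$\tau=2/W,\qquad k=\big\lceil\sqrt{2N/\log M}\big\rceil\le\sqrt N,\qquad \ell=\lfloor(M-2)/k\rfloor\ge M/(2k).$$
The observation is a $k\times\ell$ array of independent Bernoulli($\tau$) bits. The dictionary has one policy that always follows $\pi$ and one that never does. For each bit, it also has a policy that follows $\pi$ exactly when that bit is 1.

For $s\in\{1,\dots,\ell\}^k$ let
$$y_s=\frac1{k\tau}\sum_{i\le k}o_{i,s_i},\qquad g_s=\frac\tau2(1+y_s).$$
Logger $s$ follows $\pi$ with probability $g_s$, and the reference logger follows with probability $\tau$. Both are mixtures of the dictionary and satisfy (1). Write $\mathbb E_0$ for expectation under the reference.

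Let $\varepsilon_*=\min\{1,W\sqrt{\log M/N}\}$ and $\gamma=\langle|y_s-1|\rangle$. The variance of $y_s$ is $\nu=(1-\tau)/(k\tau)\ge\varepsilon_*/12$, and its fourth central moment is at most $3\nu^2+4\nu^3$. Hölder's inequality gives
$$\gamma^2\ge\frac{\nu}{3+4\nu}\ge\frac{\varepsilon_*}{40}.$$

For independent uniform $s$ and $s'$, let $Z$ count the coordinates in which they agree. Then $Z$ is binomial with parameters $k$ and $1/\ell$. Since $N/(2k^2)\le\frac14\log M$,
$$\xi:=\mathbb E\big[e^{NZ/(2k^2)}\mathbf 1\{Z\ge1\}\big]\le(1+M^{1/4}/\ell)^k-1\le e^{2/N^2}-1\le1/N .$$

**Part (a).** Use Bernoulli returns, with mean $1/(1+y_s)$ under logger $s$ and mean $1/2$ under the reference. Under $s$, the three outcomes (return 1, return 0, departure) have conditional probabilities $\tau/2$, $\tau y_s/2$ and $1-g_s$.

The one-episode likelihood ratios for $s$ and $s'$ therefore have inner product $1+Z(2-\tau)/(4k^2)$ under the reference. So the uniform mixture over $s$ has $\chi^2$ divergence at most $\xi\le1/16$ from the reference, and total variation distance at most $1/8$.

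By Cauchy–Schwarz, the values differ by
$$\Big\langle\frac1{1+y_s}\Big\rangle-\frac12=\Big\langle\frac{(y_s-1)^2}{4(1+y_s)}\Big\rangle\ge\frac{\gamma^2}8 .$$
Le Cam's argument gives an instance with error at least $\gamma^2/16$, with probability at least $7/16$.

For the other term, let the logger follow $\pi$ with constant probability $1/W$. Compare Bernoulli returns with means $1/2$ and $1/2+t$, where
$$t=\tfrac12\min\Big\{1,\sqrt{W\log(1/(4\delta))/N}\Big\}.$$
The KL divergence is at most $4Nt^2/W\le\log(1/(4\delta))$. By the Bretagnolle–Huber inequality, on one of the two instances the error is at least $t/2$ with probability at least $\frac14e^{-\mathrm{KL}}\ge\delta$. The larger of the two bounds proves (a).

**Part (b).** We may set $q_n=0$ on episodes that depart. Let $\mathcal E$ be the worst-case root mean squared error. Fair-coin returns under the reference logger give
$$\mathbb E_0\sum_{n\ge1}q_n^2\le4\mathcal E^2 .$$

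Let $I_s=\mathbf 1\{y_s>1\}$ and $\bar I=\langle g_sI_s\rangle/\tau$. Then $\bar I-\langle I_s\rangle=\gamma/4$. Under logger $s$, compare the return $I_s$ with the constant return $\bar I$. The bias is at most $\mathcal E$ in each case, so
$$\Big|\mathbb E_s\sum_nq_n\big(I_s(o_n)-\bar I\big)+\frac\gamma4\Big|\le2\mathcal E .\tag{11}$$

Averaged over $s$, the expectation in (11) equals $\mathbb E_0\sum_nq_nU_n$, where
$$U_n=\operatorname{avg}_s\big[L_s\,\mathbf 1\{T_n=2\}\,(I_s(o_n)-\bar I)\big]$$
and $L_s$ is the likelihood ratio of all observations and actions.

Expand $\mathbb E_0U_n^2$ over pairs $(s,s')$. If $Z=0$, episode $n$ contributes the factor $\langle g_s(I_s-\bar I)\rangle\langle g_{s'}(I_{s'}-\bar I)\rangle/\tau=0$. Otherwise each episode contributes a factor of at most $1+Z/(4k^2)$ in absolute value. Hence $\mathbb E_0U_n^2\le\xi\le1/N$.

Cauchy–Schwarz now gives $|\mathbb E_0\sum_nq_nU_n|\le2\mathcal E$. By (11), $\mathcal E\ge\gamma/16\ge\sqrt{\varepsilon_*}/102$. ∎
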